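# Jumps of the Optimal Variable Bandwidth in Varying-Coefficient Models with Nearly Collinear Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual formula for the optimal variable bandwidth in a varying-coefficient model involves no inverse of the design matrix, which suggests that collinearity is irrelevant for prediction. We examine this when the model has an intercept and the other $p-1$ covariates are a nondegenerate analytic function of the index plus an independent perturbation of size $\tau$. For an analytic index density and smooth coefficient functions with generic derivatives, we find the exact order of the conditional mean squared error of the local polynomial fit of any odd order $q$. When $\tau=n^{-\gamma}$ with $0<\gamma\le1/2$, the usual formula is correct for $\gamma<1/(2q+3)$ and wrong by a power of $n$ for $\gamma>1/(2q+3)$. For the local linear fit, the optimal error passes through explicit phases from $n^{-4/5}$ to $n^{-4p/(4p+1)}$, and the optimal bandwidth jumps by a power of $n$ at least $\lfloor p/2\rfloor$ times. The selector that minimizes an estimate of the finite-sample error is asymptotically optimal in every phase, given a pilot fit of high enough order and an undersmoothed estimate of the design matrix.

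*AMS subject classifications:* primary 62G08; secondary 62G20.

*Key words and phrases:* varying-coefficient models, local polynomial fitting, concurvity, variable bandwidth, pre-asymptotic substitution, Hermite–Padé approximation.

## 1. INTRODUCTION

Local polynomial fitting is a standard tool of nonparametric regression, and its accuracy is governed by the bandwidth (Fan and Gijbels, 1996). A plug-in rule estimates the unknown constants in the asymptotically optimal bandwidth (Ruppert *et al.*, 1995). Pre-asymptotic substitution instead minimizes an estimate of the exact conditional mean squared error (Fan and Gijbels, 1995). Rates of convergence for the second method were obtained by Fan *et al.* (1996) and Fan and Huang (1999).

Zhang and Lee (2000) carried the second method over to the varying-coefficient model (Hastie and Tibshirani, 1993)

$$Y=\mathbf a(U)^TX+\varepsilon,\qquad X\in\mathbb R^p. \tag{1.1}$$

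They measured error at $u_0$ in the prediction norm given by $\Omega=E(XX^T\mid U=u_0)$. For a fit of odd order $q$, they found that both the optimal bandwidth and their selector are equivalent to

$$h_a=\left\{\frac{p\sigma^2\nu}{2(q+1)\mu^2\,\mathbf d^T\Omega\mathbf d\,f(u_0)\,n}\right\}^{1/(2q+3)}. \tag{1.2}$$

Here $\mathbf d=\mathbf a^{(q+1)}(u_0)/(q+1)!$, $f$ is the density of $U$, and $\mu$ and $\nu$ are the bias and variance constants of the equivalent kernel.

Their derivation uses $\Omega^{-1}$, but the inverse cancels from (1.2), and their list of conditions contains no lower bound on $\Omega$. In linear regression a similar cancellation makes the prediction error independent of collinearity. Does (1.2) likewise survive collinearity? If it does not, does their selector follow the formula or the true optimum? The second question bears on their preference for pre-asymptotic substitution, since in their theory the two methods have the same target.

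We answer both questions for the design

$$X=\big(1,\;(m(U)+\tau Z)^T\big)^T, \tag{1.3}$$

where $m$ is a nondegenerate analytic curve in $\mathbb R^{p-1}$, $Z$ is independent of $U$, and $\tau$ may decrease with $n$. Every nonconstant covariate thus follows a smooth trend in the index, a form of concurvity (Buja *et al.*, 1989).

For generic smooth coefficient functions, (1.2) fails once $\tau$ is smaller than $h_a$ by a power of $n$. The products $(u-u_0)^l m_i(u)$ in the local model can imitate higher powers of $u-u_0$, at a cost proportional to $\tau^2$. As the bandwidth grows, these powers become available one at a time. The bias can then stall, or even fall by a power of $n$, and the optimal bandwidth jumps. A suitably tuned pre-asymptotic selector attains the optimal error throughout, while (1.2) loses a power of $n$ even when its constants are known.

The standard theory (Fan and Zhang, 1999; Zhang and Lee, 2000) keeps $\Omega$ fixed and nonsingular. The closest work on degenerate designs is that of Phillips *et al.* (2017) and Li *et al.* (2020). They showed that trending regressors make the kernel-weighted design matrix degenerate, and derived limit laws with different rates in different directions. Gaïffas (2005) treated a degenerate scalar design density, and Datta and Stein (2025) studied when a constant slope can be separated from a spatial confounder. Sain and Scott (2002) showed that a pointwise optimal bandwidth can depart from its asymptotic formula because a scalar bias crosses zero; the jumps found here do not come from such zeros. To our knowledge, neither these jumps nor a separation in rate between the two methods has been established before.

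Our proofs use two known ideas. Noise in the covariates acts as a ridge penalty (see Bishop, 1995). The limiting spectrum of a graded matrix can be read from its minors, as in the flat limit of kernel matrices (Barthelmé and Usevich, 2021).

Section 2 defines the estimator and the selector. Section 3 states the results, Section 4 works out two examples, and Section 5 contains the proofs.

## 2. THE ESTIMATOR AND THE BANDWIDTH SELECTION PROCEDURE

Take $u_0=0$, fix $p\ge2$ and an odd $q$, and put $N=p(q+1)$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$, and let $K_h=K(\cdot/h)/h$. The estimator $\hat{\mathbf a}_h$ is the value at $0$ of the $P\in\mathcal P_q^p$ that minimizes

$$\sum_{i=1}^n\{Y_i-X_i^TP(U_i)\}^2K_h(U_i). \tag{2.1}$$

Write $\hat{\mathbf a}_h=A_h(Y_i)_{i\le n}$. Given the covariates, its bias is $\mathbf b(h)=A_h(X_i^T\mathbf a(U_i))_{i\le n}-\mathbf a(0)$. The criterion of Zhang and Lee is

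$$\mathrm{MSE}(h)=\mathbf b(h)^T\Omega\,\mathbf b(h)+\sigma^2\operatorname{tr}(\Omega A_hA_h^T). \tag{2.2}$$

Let $h_{opt}$ be a minimizer over $\mathcal H=[n^{-1/2},n^{-1/(2N+2)}]$.

To estimate (2.2), carry out the fit (2.1) with order $g>q$ and bandwidth $h_*=n^{-1/(2g+3)}$. Call the fitted polynomial $\tilde{\mathbf a}(\cdot)$, and put

$$\hat{\mathbf b}(h)=A_h(X_i^T\tilde{\mathbf a}(U_i))_{i\le n}-\tilde{\mathbf a}(0).$$

If $\mathbf X_g$ and $W_*$ are the design and weight matrices of this pilot fit, put

$$\hat\sigma^2=\frac{\sum_i\{Y_i-X_i^T\tilde{\mathbf a}(U_i)\}^2K_{h_*}(U_i)}{\operatorname{tr}W_*-\operatorname{tr}\{(\mathbf X_g^TW_*\mathbf X_g)^{-1}\mathbf X_g^TW_*^2\mathbf X_g\}}.$$

Let $\hat\Omega$ be the local polynomial regression of $X_iX_i^T$ on $U_i$ at $0$, with order $g$ and bandwidth $h_0=n^{-1/2}$. The selected bandwidth $\hat h$ minimizes

$$\widehat{\mathrm{MSE}}(h)=\hat{\mathbf b}(h)^T\hat\Omega\,\hat{\mathbf b}(h)+\hat\sigma^2\operatorname{tr}(\hat\Omega A_hA_h^T). \tag{2.3}$$

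For $g=q+2$ this is formula (2.9) of Zhang and Lee, with a small bandwidth for $\hat\Omega$. For other $g$ it is their construction with $g-q$ Taylor terms in the bias.

## 3. MAIN ASYMPTOTIC RESULTS

Put $x(u)=(1,m(u)^T)^T$. We use the following conditions.

1. The observations are i.i.d. from (1.1) and (1.3), with $\tau=\tau_n\in(0,1]$. The variables $U,Z,\varepsilon$ are independent, $EZ=0$, $EZZ^T=I$, $E|Z|^4<\infty$, $E\varepsilon=0$ and $E\varepsilon^2=\sigma^2\in(0,\infty)$. Only $\tau$ depends on $n$.
2. The functions $m$ and $f$ are real analytic near $0$, and $f(0)>0$.
3. For $k=0,\dots,q$, no nonzero $P\in\mathcal P_k^p$ satisfies $x(u)^TP(u)=O(u^{p(k+1)})$.
4. The function $\mathbf a$ has $\max(N,g)+1$ continuous derivatives near $0$.
5. The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

Condition (3) says that $q+1$ Wronskians are nonzero at $0$. It is the normality condition of Hermite–Padé approximation (Mahler, 1968).

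The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants that do not depend on $n$ or $h$. For random quantities, the bounds hold with probability tending to one.

Divide the indices $j=q+1,\dots,N-1$ into consecutive blocks of length $p-1$, labelled $q,q-1,\dots,0$. Thus $j$ belongs to block

$$l_j=q-\lfloor (j-q-1)/(p-1)\rfloor .$$

With sums over these indices, define

$$B(h,\tau)=h^N+\tau h^{q+1}+\sum_{j\text{ even}}\frac{\tau^2h^j}{\tau^2+h^{2(j-l_j)}}+\sum_{j:\ l_j\text{ even}}\frac{\tau h^{2j-l_j}}{\tau^2+h^{2(j-l_j)}}. \tag{3.1}$$

**THEOREM 1.** *Assume (1)–(5). There is a Lebesgue null set, depending only on $m,f,K,q$, such that if $(\mathbf a^{(q+1)}(0),\dots,\mathbf a^{(N)}(0))$ lies outside it, then for every sequence $\tau_n$,*

$$\mathrm{MSE}(h)\asymp B(h,\tau)^2+\frac1{nh}\qquad\text{uniformly for }h\in\mathcal H .$$

*When $q=1$, with $j$ even and $\tau^{1/0}$ read as $0$,*

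$$B(h,\tau)\asymp\begin{cases}
h^j, & \tau^{1/(j-2)}\le h\le\tau^{1/(j-1)},\quad 2\le j\le p+1,\\
\tau^2h^{2-j}, & \tau^{1/(j-1)}\le h\le\tau^{1/j},\quad 2\le j\le p,\\
h^{p+1}, & \tau^{1/p}\le h\le \tau^{1/(p+1)},\quad p\text{ odd},\\
h^{2p+2}/\tau, & \tau^{1/p}\le h\le \tau^{1/(p+1)},\quad p\text{ even},\\
\max(\tau,h^{2p}), & h\ge\tau^{1/(p+1)}.
\end{cases} \tag{3.2}$$

We call such a function $\mathbf a$ *generic*.

*Remark.* By (3.2), the local linear bias keeps the same order between $h=\tau$ and $h=\tau^{1/2}$. For each even $j$ with $4\le j\le p$, it decreases as $h$ grows towards $\tau^{1/j}$, where it has a valley.

The next result locates the breakdown of (1.2).

**THEOREM 2.** *Assume (1)–(5), let $\mathbf a$ be generic, and let $\tau=n^{-\gamma}$ with $0<\gamma\le1/2$.*

*(i) If $\gamma<1/(2q+3)$, then $h_{opt}/h_a\to1$ in probability.*

*(ii) If $\gamma>1/(2q+3)$, then $h_{opt}/h_a\gtrsim n^c$ and $\mathrm{MSE}(h_a)/\mathrm{MSE}(h_{opt})\gtrsim n^c$ for some $c>0$.*

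*(iii) If $\gamma\ge N/(2N+1)$, then $h_{opt}\asymp n^{-1/(2N+1)}$ and $\mathrm{MSE}(h_{opt})\asymp n^{-2N/(2N+1)}$.*

For the local linear fit we list all the intermediate phases. Put

$$\gamma_j=\frac{j^2}{(j+2)(2j+1)},\qquad \gamma_j'=\frac j{2j+5},\qquad \gamma_*=\frac{p+1}{2p+3}.$$

**THEOREM 3.** *Under the assumptions of Theorem 2 with $q=1$, the orders of $\mathrm{MSE}(h_{opt})$ and $h_{opt}$ are as follows, where $j$ runs over the even integers in $[2,p]$.*

| Range of $\gamma$ | $\mathrm{MSE}(h_{opt})$ | $h_{opt}$ |
|---|---|---|
| $(\gamma'_{j-2},\gamma_j)$ | $n^{-2j/(2j+1)}$ | $n^{-1/(2j+1)}$ |
| $(\gamma_2,\gamma_2')=(1/5,2/9)$ | $\tau^4$ | between $(n\tau^2)^{-1/5}$ and $\tau^{1/2}$ |
| $(\gamma_j,\gamma_j')$, $j\ge4$ | $\tau^{2+4/j}$ | $\tau^{1/j}$ |
| $(\gamma'_{p-1},\gamma_*)$, $p$ odd | $n^{-(2p+2)/(2p+3)}$ | $n^{-1/(2p+3)}$ |
| $(\gamma'_p,\gamma_*)$, $p$ even | $n^{-1}(n/\tau^2)^{1/(4p+5)}$ | $(\tau^2/n)^{1/(4p+5)}$ |
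| $(\gamma_*,2p/(4p+1))$ | $\tau^2$ | between $(n\tau^2)^{-1}$ and $\tau^{1/(2p)}$ |
| $[2p/(4p+1),1/2]$ | $n^{-4p/(4p+1)}$ | $n^{-1/(4p+1)}$ |

*Remark.* As $\gamma$ crosses $1/5$, the optimal bandwidth jumps from $n^{-1/5}$ to at least $n^{-3/25}$. As $\gamma$ crosses $\gamma_j$ with $j\ge4$, it jumps from $n^{-1/(2j+1)}$ to $n^{-j/\{(j+2)(2j+1)\}}$. This accounts for $\lfloor p/2\rfloor$ jumps.

*Remark.* The faster rates concern the prediction criterion (2.2). They arise because the fit behaves like one of higher order, and they are not minimax statements. Indeed, for $q=1$ and $\gamma>\gamma_*$, the conditional bias of $(\hat a_2,\dots,\hat a_p)$ at $h_{opt}$ stays bounded away from zero. This follows from Lemma 1 and Case E in Section 5.

We now turn to the selector. Neither condition (3) nor genericity is needed here.

**THEOREM 4.** *Assume (1), (2), (4), (5) and $\tau\ge n^{-1/2}$. If $g\ge N$, then*

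$$\sup_{h\in\mathcal H}\left|\frac{\widehat{\mathrm{MSE}}(h)}{\mathrm{MSE}(h)}-1\right|\to0\qquad\text{and}\qquad\frac{\mathrm{MSE}(\hat h)}{\mathrm{MSE}(h_{opt})}\to1$$

*in probability. Moreover, $|\Omega^{1/2}\{\hat{\mathbf a}_{\hat h}-\mathbf a(0)\}|^2=O_P\{\mathrm{MSE}(h_{opt})\}$.*

*For any $g>q$, the same statements hold if $\mathcal H$ is replaced throughout by $[n^{-1/2},\bar h_n]$ with $\bar h_n=o(h_*)$.*

*Remark.* Under the assumptions of Theorem 2(ii), the selector with $g\ge N$ therefore beats the target of the plug-in method by a power of $n$. It needs no knowledge of $\tau$, of $m$, or of the phase. The proof uses only the accuracy of the pilot's fitted values, and does not require consistent estimates of the derivatives of $\mathbf a$.

## 4. SOME EXAMPLES

Take $q=1$, the Epanechnikov kernel, $U$ uniform near $0$, and a generic $\mathbf a$. In both examples the functions $u^ix_j(u)$, $i\le k$, form a fundamental system for a linear differential equation of order $p(k+1)$ with constant coefficients. Hence condition (3) holds.

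*Example 1: a growth trend.* Let $p=2$ and $m(u)=e^u$. For $h\lesssim\tau\to0$, Lemmas 2 and 3 below show that the leading term of the prediction bias is

$$\frac{x(0)^T\mathbf d}{5}\cdot\frac{h^2}{1+8h^2/(35\tau^2)} .$$

The standard expansion omits the denominator of the second factor. On the five intervals of $\gamma$ separated by $1/5,\ 2/9,\ 3/7,\ 4/9$, the optimal error is of order $n^{-r}$ with

$$r=4/5,\quad 4\gamma,\quad (12-2\gamma)/13,\quad 2\gamma,\quad 8/9 .$$

Increasing collinearity first helps, then hurts, and then helps again.

*Example 2: seasonal covariates.* Let $p=5$ and $m(u)=(\cos u,\sin u,\cos2u,\sin2u)^T$. The break points are $1/5,\ 2/9,\ 8/27,\ 4/13,\ 6/13,\ 10/21$, and

$$r=4/5,\quad4\gamma,\quad8/9,\quad3\gamma,\quad12/13,\quad2\gamma,\quad20/21 .$$

At $\gamma=8/27$ the optimal bandwidth jumps from $n^{-1/9}$ to $n^{-2/27}$. In the last phase, using $h_a$ multiplies the error by a factor of order $n^{16/105}$.

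## 5. PROOF OF THEOREMS

The fits reproduce polynomials of degree $q$, so we may assume that $\mathbf a(u)=O(u^{q+1})$. Put $\beta=(a_2,\dots,a_p)^T$ and $y=x^T\mathbf a$.

A function of $u$ will also be regarded as a function of $t=u/h$. Inner products and norms are taken with respect to the measure $K(t)f(ht)\,dt/f(0)$.

For an $\mathbb R^p$-valued function $P$, let $F_P=(x^TP,\tau P_2,\dots,\tau P_p)^T$. With $\tilde Z=(1,Z^T)^T$,

$$X^TP(U)=\tilde Z^TF_P(U),\qquad P(0)^T\Omega P(0)=|F_P(0)|^2 .$$

Let $P^*$ minimize $\|F_P-F_{\mathbf a}\|$ over $\mathcal P_q^p$. The population bias is

$$S=F_{P^*}(0)=(S_1,S_2)\in\mathbb R\times\mathbb R^{p-1}.$$

**LEMMA 1.** *Assume (1), (2), (4), (5). Fix $c>0$ and put $\delta_h=\{\log n/(nh)\}^{1/2}$. Uniformly for $n^{-1/2}\le h\le n^{-c}$,*

$$\mathrm{MSE}(h)=|S+O_P(h^{q+1}\delta_h)|^2+\frac{\sigma^2V(h)}{nhf(0)}\{1+o_P(1)\}, \tag{5.1}$$

*where $V(h)\asymp1$ is nonrandom. The vector in the first term is the conditional bias in the coordinates $F_P(0)$.*

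*Proof.* For each fixed $k$, uniformly in $\tau$ and small $h$,

$$\sup_{|u|\le2h}|F_P(u)|\lesssim\|F_P\|,\qquad P\in\mathcal P_k^p. \tag{5.2}$$

This is clear for the last $p-1$ components, which are polynomials. The first component ranges over a fixed finite-dimensional space of analytic functions. That space has a basis $G_i(u)=u^{k_i}\{1+O(u)\}$ with distinct $k_i$. The functions $h^{-k_i}G_i(ht)$ converge uniformly on $[-2,2]$ to the linearly independent functions $t^{k_i}$, and (5.2) follows.

Let the columns of $\Phi_h(u)$ be an orthonormal basis of $\{F_P:P\in\mathcal P_k^p\}$. Put $\phi_i=\Phi_h(U_i)^T\tilde Z_i$, and define

$$(\hat G,\hat J,\hat r)=\frac1{nf(0)}\sum_iK_h(U_i)\Big(\phi_i\phi_i^T,\ K(U_i/h)\phi_i\phi_i^T,\ \phi_iX_i^T\mathbf a(U_i)\Big).$$

Denote their expectations by $(I,J,r)$. Then $r=O(h^{q+1})$.

If $H_i$ is a fixed square-integrable function of the $i$th observation, then

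$$E\sup_h\Big|\sum_i\big[K(U_i/h)H_i-E\{K(U_i/h)H_i\}\big]\Big|^2\lesssim nE|H_1|^2. \tag{5.3}$$

To see this, write $K(u/h)=-\int_0^1K'(v)1\{|u|\le vh\}\,dv$, symmetrize, order the observations by $|U_i|$, and apply Doob's inequality.

For $h\in[s/2,s]$, (5.2) gives $\Phi_h=\Phi_sM_h$ with $M_h$ bounded. On each of the $O(\log n)$ dyadic ranges we may therefore apply (5.3) in the fixed basis $\Phi_s$, with summands restricted to $|U_i|\le s$. This gives, uniformly in $h$,

$$\hat G-I=O_P(\delta_h),\qquad \hat J-J=O_P(\delta_h),\qquad \hat r-r=O_P(h^{q+1}\delta_h). \tag{5.4}$$

In the same way, $n^{-1}\sum_iK_h(U_i)|\tilde Z_i|^2=O_P(1)$ uniformly in $h$.

Now take $k=q$. The conditional bias is $\Phi_h(0)\hat G^{-1}\hat r$, whereas $S=\Phi_h(0)r$. The variance term is

$$\frac{\sigma^2}{nhf(0)}\operatorname{tr}\{\Phi_h(0)\hat G^{-1}\hat J\hat G^{-1}\Phi_h(0)^T\}.$$

Put $V=\operatorname{tr}\{\Phi_h(0)J\Phi_h(0)^T\}$. By (5.2), $V\lesssim1$. For a unit vector $v$, the Cauchy–Schwarz inequality and (5.2) give $1=\|\Phi_hv\|^2\lesssim(v^TJv)^{1/2}$. Also $|\Phi_h(0)|\gtrsim1$, because the space contains the constant $(1,0,\dots,0)^T$. Hence $V\asymp1$, and (5.1) follows from (5.4). ∎

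From here through the proof of Theorem 3 we assume condition (3). Put $n_l=l+p(q+1-l)$, so that block $l$ consists of the indices $n_{l+1}\le j<n_l$. For $0\le l\le q$, the map

$$P\in u^l\mathcal P_{q-l}^{p-1}\ \longmapsto\ \text{the Taylor coefficients of }m^TP\text{ of orders }q+1,\dots,n_l-1 \tag{5.5}$$

is a bijection. Indeed, the dimensions agree. If $P$ is in the kernel, then $Q+m^TP=O(u^{n_l})$ for some $Q\in\mathcal P_q$. This $Q$ is divisible by $u^l$, and after division by $u^l$ condition (3) gives $P=0$.

Let $\Pi$ be the projection onto the orthogonal complement of $\mathcal P_q$, and define

$$TP=\Pi(m^TP),\qquad P\in\mathcal P_q^{p-1}.$$

Let $\pi_j(t)$ be the orthonormal polynomials for the weight $K$, with leading coefficients $\kappa_j>0$. They have the parity of $j$ and simple zeros. Hence $\pi_j(0)\ne0$ exactly when $j$ is even.

**LEMMA 2.** *For small $h>0$, the operator $T$ has a singular value decomposition $Tv_j=s_j\psi_j$, $q<j<N$, with*

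$$s_j=h^{j-l_j}\{c_j+O(h)\},\qquad\psi_j=\pi_j+O(h),\qquad v_j=\pi_{l_j}e_j+O(h).$$

*Here $c_j>0$, and the vectors $e_j$ of each block form an orthonormal basis of $\mathbb R^{p-1}$. As continuous functions of $t\in[-1,1]$, both $\psi_j$ and $v_j$ are analytic in $h$ at $h=0$.*

*Proof.* Let $\pi_j^h$ be the orthonormal polynomials for the weight $K(t)f(ht)/f(0)$. They are analytic in $h$. Represent $T$ by a matrix whose columns correspond to $\pi_l^h$ times the $k$th coordinate vector, and whose rows correspond to $\pi_j^h$, $q<j<N$. Give these columns and rows the labels $l$ and $j$. By Taylor expansion, the entries are

$$h^{j-l}\left\{\frac{\kappa_l}{\kappa_j}\,\frac{m_k^{(j-l)}(0)}{(j-l)!}+O(h)\right\}.$$

The part of a column orthogonal to $\mathcal P_{N-1}$ has norm $O(h^{N-l})$. Represent these parts by finitely many further orthonormal rows, each with label $N$.

An $i\times i$ minor is $O(h^E)$, where $E$ is the sum of its row labels minus the sum of its column labels. The least possible value is $E_i=\sum_{j=q+1}^{q+i}(j-l_j)$. It occurs only for the first $i$ rows and for column labels $l_{q+1},\dots,l_{q+i}$.

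One such minor has exact order $h^{E_i}$. To see this, put $l=l_{q+i}$ and consider the first $i$ rows of the matrix of leading coefficients. By (5.5), their columns with labels at least $l$ have rank $i$. By (5.5) for $l+1$, the columns with labels above $l$, if any, are independent. They can therefore be completed to a basis by columns with label $l$.

The exterior power $\wedge^iT$ has these minors as its entries, and its norm is the product of the $i$ largest singular values. Hence $s_j\asymp h^{j-l_j}$.

In particular $s_{j+1}/s_j\to0$. After normalization, $\wedge^iT$ therefore differs by $o(1)$ from

$$(\psi_{q+1}\wedge\dots\wedge\psi_{q+i})\otimes(v_{q+1}\wedge\dots\wedge v_{q+i}).$$

Only the minors of order $h^{E_i}$ survive in the limit. Thus the span of $\psi_{q+1},\dots,\psi_{q+i}$ tends to that of $\pi_{q+1},\dots,\pi_{q+i}$. When $q+i$ ends block $l$, the span of $v_{q+1},\dots,v_{q+i}$ tends to $\bigoplus_{k=l}^q\pi_k\mathbb R^{p-1}$.

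Rellich's theorem states that a symmetric matrix depending analytically on a real parameter has analytic eigenvalues and orthonormal eigenvectors (Kato, 1976, Section II.6). Applying it to $T^*T$, we may take the $v_j$ analytic. Then $Tv_j$ is a power series in $h$, convergent in $C[-1,1]$, whose coefficients are polynomials in $t$. Since its norm is of order $h^{j-l_j}$, the series starts at that power. Hence $s_j/h^{j-l_j}$ and $\psi_j$ are analytic. After a choice of signs, their limits follow from orthogonality and the limits of the spans. ∎

Let $P^{(l)}$ be the polynomial in the domain of (5.5) for which

$$y-m^TP^{(l)}\in\mathcal P_q+O(u^{n_l}).$$

Let $w_l$ be its coefficient of $u^l$, and put $\zeta_j=e_j^Tw_{l_j}$ for $q<j<N$. Let $\zeta_N$ be the coefficient of $u^N$ in $y-m^TP^{(0)}$, and let $w_{q+1}$ be the coefficient of $u^{q+1}$ in $\beta$.

The linear map

$$(\mathbf a^{(q+1)}(0),\dots,\mathbf a^{(N)}(0))\longmapsto(w_{q+1},w_q,\dots,w_0,\zeta_N) \tag{5.6}$$

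is onto. Indeed, the derivatives of $y$ and $\beta$ can be prescribed separately. If $w_l=0$, uniqueness gives $P^{(l)}=P^{(l+1)}$, where $P^{(q+1)}=0$. So if $w_q,\dots,w_0,\zeta_N$ all vanish, the $N-q$ relevant derivatives of $y$ vanish too. Counting dimensions proves the claim.

Put $\theta_j=s_j^2/(s_j^2+\tau^2)$ and $\theta_N=0$. Write $j^+$ for $j$ rounded up to an even integer.

**LEMMA 3.** *Uniformly in $\tau$,*

$$S_1=\sum_{j=q+1}^N(1-\theta_j)h^{j^+}\{\alpha_j\zeta_j+O(h)\}, \tag{5.7}$$

$$S_2=\tau h^{q+1}\{\mu w_{q+1}+O(h)\}+\tau\sum_{j=q+1}^{N-1}\theta_jh^{l_j^+}\{\zeta_j\omega_j+O(h)\}. \tag{5.8}$$

*The scalars $\alpha_j$ and vectors $\omega_j$ do not depend on $\mathbf a,h,\tau$. We have $\mu\neq0$, and $\alpha_j\ne0$ for even $j$. In an even block $l$, $\omega_j=\pi_l(0)e_j/\kappa_l$.*

*Proof.* Let $\bar\beta$ be the projection of $\beta$ onto $\mathcal P_q^{p-1}$. Then $\bar\beta=O(h^{q+1})$, and

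$$\bar\beta(0)=h^{q+1}\{\mu w_{q+1}+O(h)\},\qquad \mu=-\pi_{q+1}(0)/\kappa_{q+1}.$$

Write the last $p-1$ components of $P^*$ as $\bar\beta+\Delta$, and put $z=\Pi(y-m^T\bar\beta)$. After the intercept polynomial is eliminated, $\Delta$ minimizes

$$\|z-T\Delta\|^2+\tau^2\|\Delta\|^2 .$$

This is a ridge regression. Writing $z=\sum_jz_j\psi_j+z_\perp$, with $z_\perp$ orthogonal to the $\psi_j$, we obtain

$$S_1=-\sum_j(1-\theta_j)z_j\psi_j(0)-z_\perp(0),\qquad S_2=\tau\bar\beta(0)+\tau\sum_j\theta_j\frac{z_j}{s_j}v_j(0). \tag{5.9}$$

For $j$ in block $l$ we have $n_l\ge j+1$, so

$$z_j=s_j\langle P^{(l)}-\bar\beta,v_j\rangle+O(h^{j+1})=s_jh^l\{\zeta_j/\kappa_l+O(h)\}.$$

Also, $z_\perp$ is the residual of $y-m^TP^{(0)}$ after projection onto the span of $\mathcal P_q$ and the $\psi_j$. By Lemma 2,

$$z_\perp(0)=h^N\{\zeta_N\pi_N(0)/\kappa_N+O(h)\}.$$

Finally, $\psi_j(0)$ for odd $j$, and $v_j(0)$ for odd $l_j$, are analytic functions of $h$ that vanish at $h=0$. Substitution in (5.9) completes the proof. ∎

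*Proof of Theorem 1.* By Lemma 1, it suffices to prove $|S|\asymp B$ uniformly in $\tau\in(0,1]$ and small $h$, and to verify (3.2).

Call the factor in front of the braces in a term of (5.7) or (5.8) its *size*. The $\theta_j$ decrease with $j$. Hence a term of (5.7) with odd $j$ has size at most that of the next term. A term of (5.8) in an odd block $l$ has size at most that of a term in block $l+1$, or at most $\tau h^{q+1}$ if $l=q$. Up to constants, the remaining sizes are the summands of (3.1). Thus $|S|\lesssim B$, and $B$ has the order of the largest size.

It remains to exclude cancellation. Discarding a null set, assume that every $\zeta_j\ne0$ and that $x(0)^T\mathbf d\ne0$.

*Reduction to two blocks.* Let $r$ be the largest integer in $[0,(q-1)/2]$ with $\tau\le h^{2rp}$. Put

$$\tilde\tau=\tau h^{-2rp},\qquad L=q-1-2r,\qquad M=L+2rp .$$

Both $L$ and $M$ are even, and $\tau h^L=\tilde\tau h^M$. Blocks $L+1$ and $L$ consist of the indices $M+2,\dots,M+2p-1$. When $q=1$ there are no other blocks.

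An earlier index $j\le M+1$ has $1-\theta_j=O(h^2)$. Its size in (5.7) is

$$O(\tau^2h^{2l_j-j})=O(\tilde\tau^2h^{M+3}),$$

which is $O(h)$ times the size of term $M+2$. In (5.8), the earlier indices and the first term together contribute $\tilde\tau h^{M+2}\{w+O(h)\}$, where $w$ is a fixed nonzero multiple of $w_{L+2}$.

If later blocks exist, then $\tilde\tau\ge h^{2p}$. In block $L-k$, $k\ge1$, we then have

$$\theta_j\lesssim h^{2(k+1)p+2}/\tilde\tau^2\lesssim h^{2(k-1)p+2}\theta_{M+p+1}.$$

The sizes of these terms in (5.8) are therefore $O(h)$ times that of term $M+p+1$. In (5.7), the indices $j\ge M+2p$ contribute $h^{M+2p}\{\alpha_{M+2p}\zeta_{M+2p}+O(h)\}$.

Divide $S$ by $h^M$, divide $\tau$ and the $s_j$ by $h^{2rp}$, and subtract $M$ from all indices. In the new notation,

$$S_1=\sum_{j=2}^{2p}(1-\theta_j)h^{j^+}\{\alpha_j\zeta_j+O(h)\},$$

$$S_2=\tau h^2\Big\{w+\sum_{j=2}^p\theta_j\zeta_j\omega_j+O(h)\Big\}+\tau\sum_{j=p+1}^{2p-1}\theta_j\{\zeta_j\omega_j+O(h)\}.$$

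Here $\theta_{2p}=0$, $s_j\sim c_jh^{j-1}$ for $j\le p$, and $s_j\sim c_jh^j$ for $p<j<2p$. In particular, all sizes in $S_2$ are $O(\tau h^2+h^{2p+2}/\tau)$.

Take any sequence of pairs $(h,\tau)$ with $h\to0$. Pass to a subsequence on which $r$ is constant and $\tau/h^k$ converges in $[0,\infty]$ for $k=1,\dots,2p$. One of the following five cases occurs.

*Case A: $h^j\ll\tau\ll h^{j-2}$ for an even $j\le p$, with the upper restriction omitted when $j=2$.* Term $j$ of $S_1$ has order $\min(h^j,\tau^2h^{2-j})$. The later terms are $O(h^{j+2})$ and the earlier ones, if any, are $O(\tau^2h^{4-j})$. Both groups are negligible. The sizes in $S_2$ are $O(\tau h^2)$, which is at most of the order of term $j$. Hence $|S|\asymp\min(h^j,\tau^2h^{2-j})$.

*Case B: $\tau/h^j\to\lambda\in(0,\infty)$ for an even $j$ with $2\le j\le p$.* The largest size is of order $h^{j+2}$, and

$$\frac{S_1}{h^{j+2}}\to\frac{\alpha_j\zeta_j}{c_j^2}\lambda^2+\alpha_{j+1}\zeta_{j+1}\rho(\lambda)+\alpha_{j+2}\zeta_{j+2}.$$

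Here $\rho(\lambda)=\lambda^2/(\lambda^2+c_{j+1}^2)$ if $j<p$, and $\rho(\lambda)=1$ if $j=p$. The limit is a nonzero rational function of $\lambda$, so it has finitely many zeros.

Also $S_2/(\tau h^2)\to w+\chi_j(\lambda)$. Neither $\chi_j$ nor the zeros just mentioned depend on the coordinate $w_{L+2}$ in (5.6). Given the other coordinates, the two limits can therefore vanish together for only finitely many values of $w_{L+2}$. By Fubini's theorem, excluding these values for each $r$ and $j$ removes a null set. Outside it, $|S|\asymp h^{j+2}$.

*Case C: $p$ is odd and $h^{p+1}\ll\tau\ll h^{p-1}$.* Term $p+1$ of $S_1$ has order $h^{p+1}$. All other sizes are

$$O(\tau^2h^{3-p}+h^{p+3}+\tau h^2+h^{2p+2}/\tau)=o(h^{p+1}).$$

*Case D: $p$ is even and $h^{p+1}\ll\tau\ll h^p$.* Term $p+1$ of $S_2$ has order $h^{2p+2}/\tau$, and the later terms of $S_2$ are smaller by a factor $O(h^2)$. All other sizes are $O(h^{p+2})$, which is negligible.

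*Case E: $\tau\lesssim h^{p+1}$.* Now $\theta_{p+1}\gtrsim1$. Since $\omega_{p+1},\dots,\omega_{2p-1}$ are orthogonal and nonzero, $|S_2|\asymp\tau$. The terms of $S_1$ with $j<2p$ are $O\{(1-\theta_j)s_j\}=O(\tau)$, and the last term has order $h^{2p}$. Hence $|S|\asymp\max(\tau,h^{2p})$.

In every case $|S|$ has the order of the largest size. Since the sequence was arbitrary, $|S|\asymp B$ uniformly. For $q=1$, the five cases also give (3.2). ∎

*Proof of Theorem 2.* Since $\mathbf d^T\Omega\mathbf d\to\{x(0)^T\mathbf d\}^2>0$, we have $h_a\asymp n^{-1/(2q+3)}$. Using $2\tau h^{j-l_j}\le\tau^2+h^{2(j-l_j)}$ in (3.1), we obtain

$$h^N+\min(h,\tau)^{q+1}\lesssim B\lesssim\min\{h^{q+1},\ \tau h^q+h^{q+2},\ \tau+h^N\}. \tag{5.10}$$

(i) Here $h_a\ll\tau$, so Theorem 1 and (5.10) give $h_{opt}\asymp h_a$. For $h\asymp h_a$, every $\theta_j\to0$. By (5.9),

$$S_1=-z(0)+o(h^{q+1})=h^{q+1}\{\mu\,x(0)^T\mathbf d+o(1)\},$$

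and by (5.8), $S_2=O(\tau h^{q+1}+h^{q+2})$.

An orthonormal basis of $\{F_P:P\in\mathcal P_q^p\}$ consists of $(\pi_l^h,0)$, $l\le q$, together with

$$\big(\theta_j^{1/2}\psi_j,\ (1-\theta_j)^{1/2}v_j\big),\qquad q<j<N.$$

It converges uniformly to an orthonormal basis of $\mathcal P_q^p$ for the weight $K$, so $V(h)\to p\nu$. Thus, uniformly for $h\asymp h_a$,

$$\mathrm{MSE}(h)=\Big\{\mu^2\mathbf d^T\Omega\mathbf d\,h^{2q+2}+\frac{p\sigma^2\nu}{nhf(0)}\Big\}\{1+o_P(1)\}.$$

Up to a factor, the leading expression is a fixed function of $h/h_a$ with its unique minimum at $1$. This proves (i).

(ii) Take $h=n^ch_a$ with $c>0$ small. The second upper bound in (5.10) gives $B^2\lesssim1/(nh)$. Hence

$$\frac1{nh_{opt}}\lesssim\mathrm{MSE}(h_{opt})\lesssim \frac{n^{-c}}{nh_a}\lesssim n^{-c}\,\mathrm{MSE}(h_a).$$

(iii) We always have $B\ge h^N$. At $h=n^{-1/(2N+1)}$, the third upper bound in (5.10) gives $B\lesssim h^N$. Theorem 1 now gives both assertions. ∎

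*Proof of Theorem 3.* Let $B_0(h)$ be the continuous function on the right of (3.2), and put $\underline B(h)=\min_{h'\ge h}B_0(h')$. For even $j\le p$, this envelope satisfies

$$\underline B(h)=\begin{cases}h^j,&\tau^{1/(j-2)}\le h\le\tau^{(j+2)/j^2},\\ \tau^{1+2/j},&\tau^{(j+2)/j^2}\le h\le\tau^{1/j}.\end{cases}$$

Beyond the last of these intervals it equals $B_0$.

Let $h_c$ solve $nh\underline B(h)^2=1$, and put $R=1/(nh_c)$. Then $B_0(h)^2+1/(nh)\ge R$ for every $h$. A value at most $2R$ is attained at $\tau^{1/j}$ if $h_c$ lies on the $j$th flat piece above, and at $h_c$ otherwise. These bandwidths lie in $\mathcal H$.

The point $h_c$ equals

$$\tau^{(j+2)/j^2},\qquad\tau^{1/j},\qquad\tau^{1/(p+1)},\qquad\tau^{1/(2p)}$$

when $\gamma$ equals $\gamma_j$, $\gamma_j'$, $\gamma_*$ and $2p/(4p+1)$, respectively. Solving for $R$ on each piece gives the second column of the table. The requirements $1/(nh_{opt})\lesssim R$ and $B_0(h_{opt})^2\lesssim R$ give the third column, except for the lower bound when $1/5<\gamma<2/9$.

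In that range we know that $h_{opt}\gtrsim(n\tau^4)^{-1}\gg\tau$. Put $h^\circ=(n\tau^2)^{-1/5}$, which is at most $\tau^{1/2}$, and put $\eta=\alpha_2\zeta_2/c_2^2$. For $\tau\le h\le h^\circ$, Lemma 3 gives

$$S_1=\eta\tau^2+O(\tau^2h+\tau^4h^{-2}+h^4),\qquad S_2=O(\tau h^2).$$

Therefore

$$|S|^2=\eta^2\tau^4+O(\tau^4h+\tau^6h^{-2}+\tau^2h^4).$$

The first and third remainders are $O\{1/(nh^\circ)\}$. The second is at most $\tau^5/h=o\{1/(nh)\}$. The random term in (5.1) changes the squared bias by $O_P(\tau^2h^2\delta_h+h^4\delta_h^2)$. This is $o_P\{1/(nh)\}$, because $\tau h^2\le(nh)^{-1/2}$.

With probability tending to one we thus have, throughout $[\tau,h^\circ]$,

$$\frac c{nh}-\frac C{nh^\circ}\le\mathrm{MSE}(h)-\eta^2\tau^4\le\frac C{nh}.$$

Comparison with $h=h^\circ$ shows that $h_{opt}\gtrsim h^\circ$. ∎

*Proof of Theorem 4.* In both cases of the theorem, $h=o(h_*)$ uniformly over the range of bandwidths. Put $D=\tilde{\mathbf a}-\mathbf a$.

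Apply (5.4) with $k=g$. In the basis $\Phi_{h_*}$, the difference between $\tilde{\mathbf a}$ and the Taylor polynomial of $\mathbf a$ of degree $g$ has coordinates $O_P\{h_*^{g+1}+(nh_*)^{-1/2}\}$. Hence, by (5.2),

$$\sup_{|u|\le h_*}|F_D(u)|=O_P\{(nh_*)^{-1/2}\}. \tag{5.11}$$

Returning to $k=q$, we have

$$|\Omega^{1/2}\{\hat{\mathbf b}(h)-\mathbf b(h)\}|=\Big|\Phi_h(0)\hat G^{-1}\frac1{nf(0)}\sum_iK_h(U_i)\phi_i\tilde Z_i^TF_D(U_i)-F_D(0)\Big|.$$

By (5.11) and the bounds in the proof of Lemma 1, this is $O_P\{(nh_*)^{-1/2}\}$ uniformly in $h$. Since $\mathrm{MSE}(h)\gtrsim1/(nh)$, it is $o_P\{\mathrm{MSE}(h)^{1/2}\}$.

The pilot residuals are $\varepsilon_i-\tilde Z_i^TF_D(U_i)$, and the trace correction in the denominator of $\hat\sigma^2$ is $O(1/h_*)$. The law of large numbers and (5.11) give $\hat\sigma^2\to\sigma^2$ in probability.

Next write $X=C\tilde X$, where

$$\tilde X=\big(1,\ [Z+\{m(U)-m(0)\}/\tau]^T\big)^T$$

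and $C$ is a nonrandom matrix with $CC^T=\Omega$. Then $C^{-1}\hat\Omega C^{-T}$ is the local polynomial regression of $\tilde X_i\tilde X_i^T$ on $U_i$.

The corresponding regression function equals $I$ at $0$, and its derivative of order $g+1$ is $O(\tau^{-2})$. Since $h_0\le\tau$, the entries have bounded conditional variance for $|U|\le h_0$. The smoothing weights reproduce $\mathcal P_g$, have absolute sum $O_P(1)$, and have sum of squares $O_P\{1/(nh_0)\}$. Therefore

$$C^{-1}\hat\Omega C^{-T}-I=O_P\{h_0^{g+1}\tau^{-2}+(nh_0)^{-1/2}\}=o_P(1).$$

Replacing $\hat\Omega$ by $\Omega$ thus changes (2.3) by a factor $1+o_P(1)$, uniformly in $h$. This proves the first assertion, and the second follows by minimization.

Finally, let $R_n$ be the minimum of $|S|^2+\sigma^2V(h)/\{nhf(0)\}$ over the range. By Lemma 1, $\mathrm{MSE}(\hat h)=R_n\{1+o_P(1)\}$. So the squared bias at $\hat h$ is $O_P(R_n)$, and $\hat h\ge h_1:=c/(nR_n)$ with probability tending to one, for some $c>0$.

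Apply (5.3) to the noise sums $\sum_iK(U_i/h)\phi_i\varepsilon_i$ on the dyadic ranges above $h_1$, and add the resulting geometric series. The squared stochastic error is then $O_P\{1/(nh_1)\}=O_P(R_n)$, uniformly over the bandwidths $h\ge h_1$ in the range. This proves the last assertion. ∎
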